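\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\LL}{\mathbf{L}^{2,-\beta}_{\mathcal F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
\LARGE Rigidity of the Concavity Condition in the Discounted Stochastic Maximum Principle with Superlinear Drift
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.} {\small This article examines how far the concavity condition of the sufficient stochastic maximum principle is compatible with a superlinear drift. Infinite horizon discounted problems are considered, with a compact control domain, a nondegenerate Lipschitz diffusion term (possibly controlled), a payoff of polynomial growth and adjoint processes in the exponentially weighted $L^2$ space. Suppose that the drift on $\R^n$ has an uncontrolled, inward pointing leading term, homogeneous of degree $p>1$. Outside an explicit trivial case, no extremal has a concave Hamiltonian, at any discount rate, if the leading term and the maximized payoff are polynomials. The same holds for every payoff if $n\ge2$, $p>2$ and the leading term is $C^1$ with an invertible Jacobian off the origin. Examples show that the exponent $2$ is sharp. For the logistic equation with a nonnegative additive control and quadratic cost, the condition holds exactly when the discount rate is at least the growth rate. For competitive Lotka--Volterra systems with such a cost it fails at every discount rate, unless each pair of species is non-interacting or competes neutrally.}

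\section{\textbf{Introduction}}

\noindent This paper is concerned with the range of nonlinear problems to which the sufficient maximum principle can be applied. Pontryagin's conditions are known to imply optimality when the Hamiltonian, evaluated along the adjoint process, is concave in the state and the control (Mangasarian \cite{Man}). It is enough that its maximum over the control be concave in the state (Arrow and Kurz \cite{AK}). For stochastic versions see Framstad, \O ksendal and Sulem \cite{FOS} on a finite horizon, and Haadem, \O ksendal and Proske \cite{HOP} on an infinite one, where a transversality condition is added.\\

\noindent Maslowski and Veverka \cite{MV} treated discounted problems whose drift is only one-sided Lipschitz, so that dissipative polynomials of any degree are admitted. In place of the transversality condition they use an exponentially weighted $L^2$ space and the bound
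\begin{equation}\label{eq:MV}
\beta>\max\{2\mu_1+2L^2,\ 2\mu_2+2M^2\}
\end{equation}
on the discount rate. Here $\mu_1,\mu_2$ are one-sided Lipschitz constants of the drift and $L,M$ are Lipschitz constants of the diffusion term. Their main application is the stochastic logistic equation, whose drift is quadratic. Sufficient principles for dissipative systems were then obtained by Orrieri \cite{O} on a finite horizon and by Orrieri, Tessitore and Veverka \cite{OTV} for ergodic costs, while the necessary discounted principle is due to Orrieri and Veverka \cite{OV}. More recently, Ding, Li, Lv and Zhang \cite{DLLZ} proved a discounted principle for Lipschitz systems with regime switching, with a bound on $\beta$ in which the diffusion constants are not doubled. Belyakov, Kabanov, Terekhov and Savinov \cite{BKTS} gave criteria for overtaking optimality.\\

\noindent All these sufficient conditions retain a concavity assumption (convexity, for minimization). If the drift is nonlinear, this is an assumption on the unknown adjoint process, and it is not clear that it can be met. The closest negative results known to us are those of Janson and Tysk \cite{JT} and Lions and Musiela \cite{LM}, who describe the parabolic operators that preserve the convexity of \emph{all} convex data. They do not exclude that a suitably chosen payoff works for a given drift. For restrictions that concavity places on optimal policies in deterministic discrete-time models, see Mitra and Sorger \cite{MS}.\\

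\noindent Two groups of results are obtained here. Both concern problems with a compact control domain, nondegenerate noise and a payoff of polynomial growth. The adjoint processes belong to the weighted space of \cite{MV}, and $\beta>0$ is arbitrary.

The first group deals with drifts on $\R^n$ that have an uncontrolled, inward pointing leading term $B$ of degree $p>1$. Except for the trivial problems defined in Section 2, even Arrow's condition fails along every extremal in the following situations.
\begin{itemize}
\item $B$ and the maximized payoff are polynomials.
\item $n\ge2$, $p>2$ and $B$ is $C^1$ with an invertible Jacobian off the origin. The payoff is arbitrary. This covers $B(x)=-|x|^{p-1}x$, for which nontrivial examples do exist when $p\le2$.
\item $B$ is a polynomial from which no scalar equation splits off. The payoff is arbitrary. If a scalar equation does split off, nontrivial examples exist.
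\end{itemize}
In these cases no improvement of \eqref{eq:MV} can make the principle applicable. For isotropic damping in several dimensions, the quadratic growth of the logistic equation is the exact limit.

The second group deals with population models with a quadratic cost. For the logistic example of \cite{MV}, with a nonnegative additive control, \eqref{eq:MV} reads $\beta>2a+2\sigma^2$. We show that this can be relaxed to $\beta\ge a$ and no further. The concavity is lost for all $\beta$ if the exponent of the logistic term is changed, or if a second species is added that competes in a non-neutral way.

These are statements about the concavity hypothesis. They do not say that the extremals fail to be optimal. Finite horizon and ergodic problems are not treated.\\

\noindent Section 2 fixes the setting. In Section 3 concave extremals are related to the value function, and their adjoint processes on $\R^n$ are shown to be bounded. The main theorems are proved in Section 4, and Section 5 contains the examples showing their sharpness. The population models are studied in Section 6.

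\section{Formulation of the problem}

\subsection{Preliminaries}
Let $W$ be the coordinate process on the $d$-dimensional Wiener space $(\Omega,\mathcal F,\PP)$ and let $(\mathcal F_t)_{t\ge0}$ be its augmented filtration. For $\beta>0$, $\LL$ is the space of progressive processes $\xi$ with $\E\int_0^\infty e^{-\beta t}|\xi_t|^2dt<\infty$. Euclidean norms of vectors and matrices are written $|\cdot|$ and $\|\cdot\|$. The superdifferential of a concave function $v$ is $\partial v$, and $s_K(x)=\max_{y\in K}\ip{x}{y}$ is the support function of a compact convex set $K$. The constant $C$ may change from line to line.

\subsection{Discounted control problem and concave extremals}
The state space $G$ is either $\R^n$ or $(0,\infty)^n$. Admissible controls are the progressive processes with values in a compact convex set $U\subset\R^k$. The state equation and the functional to be maximized are
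\begin{gather}
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t,\qquad X_0=x\in G,\label{eq:state}\\
J(x,u)=\E\int_0^\infty e^{-\beta t}f(X_t,u_t)\,dt,\qquad V(x)=\sup_u J(x,u).\nonumber
\end{gather}
The following conditions are in force throughout.
\begin{description}
\item[(A1)] The functions $b,\sigma,f$ and their first derivatives in $x$ are continuous on $G\times U$. The function $\sigma$ is Lipschitz in $x$, uniformly in $u$, and $|f(x,u)|\le C(1+|x|)^q$ for some $q\ge1$.
\item[(A2)] There are $p>1$ and $c_0>0$ with $\ip{x}{b(x,u)}\le C-c_0|x|^{p+1}$ on $G\times U$. Solutions of \eqref{eq:state} do not reach the boundary of $G$.
\item[(A3)] The matrix $\sigma\sigma^{\top}$ is positive definite at each point of $G\times U$.
\end{description}
For $m\ge1$ the drift of $(1+|X_t|^2)^m$ is at most $C_m-(1+|X_t|^2)^m$. Hence \eqref{eq:state} has a unique global solution, and uniformly in the control
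\begin{equation}\label{eq:mom}
\sup_{t\ge0}\E|X_t|^m\le C_m(1+|x|)^m,\qquad \E\sup_{t\le T}|X_t|^2<\infty .
\end{equation}
In particular $|V(x)|\le C(1+|x|)^q$ for each $\beta>0$. Put
\[
H(x,u,y,z)=\ip{b(x,u)}{y}+\operatorname{Tr}(\sigma(x,u)^{\top}z)+f(x,u),\qquad H^*(x,y,z)=\max_{u\in U}H(x,u,y,z),
\]
and $f^*(x)=\max_{u\in U}f(x,u)$. The set
\[
\mathcal C=\{(y,z):\ H^*(\cdot,y,z)\text{ is concave on }G\}
\]
is closed. Its projection to the variable $y$ is denoted by $\mathcal C_0$.

An \emph{extremal} is a quadruple $(X,u,Y,Z)$ in which $u$ is admissible, $X$ solves \eqref{eq:state} for some $x\in G$, $Y$ is continuous, $Y,Z\in\LL$, and
\begin{gather}
-dY_t=\big(\nabla_xH(X_t,u_t,Y_t,Z_t)-\beta Y_t\big)dt-Z_t\,dW_t,\qquad t\ge0,\label{eq:adj}\\
H(X_t,u_t,Y_t,Z_t)=H^*(X_t,Y_t,Z_t),\qquad \PP\otimes dt\text{-a.e.}\label{eq:max}
\end{gather}
It is called \emph{concave} if $(Y_t,Z_t)\in\mathcal C$, $\PP\otimes dt$-a.e. The sufficient principle of \cite[Section 4]{MV} requires $H(\cdot,\cdot,Y_t,Z_t)$ to be jointly concave. Maximization over $U$ preserves concavity, so every extremal to which that principle applies is concave in our sense.

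The problem is called \emph{trivial} if, for some $y_0\in\R^n$,
\begin{equation}\label{eq:triv}
x\mapsto H^*(x,y_0,0)-\beta\ip{x}{y_0}\quad\text{is constant on }G .
\end{equation}
If $b=b_0(x)+b_1(u)$ and $f=f_0(x)+f_1(u)$, this means that $f_0(x)=\ip{\beta x-b_0(x)}{y_0}+\mathrm{const}$. It\^o's formula for $e^{-\beta t}\ip{X_t}{y_0}$ then removes the state process from $J$ altogether.

\section{Concave extremals and the value function}

\noindent Let $S\subset G\times\R^n$ be the set of initial values $(X_0,Y_0)$ of all concave extremals. Let $\overline S$ be its closure in $G\times\R^n$, and set
\[
D=\{x:(x,y)\in S\},\qquad K=\overline{\operatorname{conv}}\,\{y:(x,y)\in S\}.
\]
Since $Y$ is continuous at $t=0$,
\begin{equation}\label{eq:KC}
K\subset\overline{\operatorname{conv}}\,\mathcal C_0 .
\end{equation}
The first lemma is the usual duality argument (see \cite{FOS,MV}), written for two different initial states. The interpretation of $Y$ as a supergradient of the value function is classical, see \cite[Chapter 5]{YZ}.

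\begin{lemma}[Verification]\label{l:ver}
If $(X,u,Y,Z)$ is a concave extremal, then for every $\xi\in G$ and every admissible $\widetilde u$
\[
J(\xi,\widetilde u)\le J(X_0,u)+\ip{Y_0}{\xi-X_0}.
\]
In particular $u$ is optimal, and $V(\xi)\le V(x)+\ip{y}{\xi-x}$ for $(x,y)\in S$.
\end{lemma}

\begin{proof}[\bf Proof:]
For a.e.\ $(t,\omega)$ the differentiable function $H(\cdot,u_t,Y_t,Z_t)$ touches the concave function $H^*(\cdot,Y_t,Z_t)$ from below at $X_t$. Its gradient there is therefore a supergradient of the latter, that is,
\begin{equation}\label{eq:supp}
H^*(x,Y_t,Z_t)\le H(X_t,u_t,Y_t,Z_t)+\ip{\nabla_xH(X_t,u_t,Y_t,Z_t)}{x-X_t},\qquad x\in G .
\end{equation}
Let $\widetilde X$ correspond to $(\xi,\widetilde u)$. By It\^o's formula and \eqref{eq:supp},
\[
e^{-\beta T}\ip{Y_T}{\widetilde X_T-X_T}+\int_0^Te^{-\beta t}\big(f(\widetilde X_t,\widetilde u_t)-f(X_t,u_t)\big)dt\le\ip{Y_0}{\xi-X_0}+N_T,
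\]
where $N$ is a local martingale with $N_0=0$ and
\[
\langle N\rangle_T^{1/2}\le C\sup_{t\le T}\big(1+|X_t|+|\widetilde X_t|\big)\Big(\int_0^T\big(|Y_t|^2+\|Z_t\|^2\big)dt\Big)^{1/2}.
\]
This is integrable by \eqref{eq:mom}, so $\E N_T=0$. Take expectations and let $T\to\infty$ along a sequence on which $e^{-\beta T}\E|Y_T|^2\to0$. The first term vanishes in the limit by \eqref{eq:mom}.
\end{proof}

\begin{lemma}[Irreducibility]\label{l:irr}
Every solution of \eqref{eq:state} visits every nonempty open subset of $G$ with positive probability.
\end{lemma}

\begin{proof}[\bf Proof:]
Let $G=\R^n$ and suppose that a.s.\ $|X_t-\xi|\ge2r>0$ for all $t$. Fix $R>|X_0-\xi|$ and let $\tau$ be the first time at which $|X_t-\xi|=R$. By (A3) and compactness, for large $m$ the drift of $|X_t-\xi|^{-m}$ is bounded below by a positive constant while $r\le|X_t-\xi|\le R$. Hence $\E\tau<\infty$ and $|X_0-\xi|^{-m}\le R^{-m}$, which is false. If $G=(0,\infty)^n$, apply the same argument to the logarithms of the coordinates.
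\end{proof}

\begin{lemma}[Concave envelope]\label{l:env}
Let $S\ne\emptyset$. Along every concave extremal, a.s., $(X_t,Y_t)\in\overline S$ for all $t\ge0$. The set $D$ is dense in $G$. Moreover, there is a concave function $v$ on $G$ with $|v(x)|\le C(1+|x|)^q$ such that
\begin{equation}\label{eq:hjb}
y\in\partial v(x)\quad\text{and}\quad \beta v(x)\le H^*(x,y,0)\qquad\text{for all }(x,y)\in\overline S .
\end{equation}
\end{lemma}

\begin{proof}[\bf Proof:]
Define $v(\xi)=\inf\{V(x)+\ip{y}{\xi-x}:(x,y)\in S\}$. By Lemma \ref{l:ver}, $v\ge V$. Thus $v$ is finite and concave, hence continuous. It equals $V$ on $D$, and $y\in\partial v(x)$ on $S$, hence on $\overline S$.

Take a concave extremal and fix $t$. We use the standard conditioning on Wiener space (cf.\ \cite{CTT}). The measure $\PP$ is the product of the laws of $W|_{[0,t]}$ and $W_{t+\cdot}-W_t$. Freeze the first factor. Stochastic integrals over $[t,T]$ commute with this operation, as one sees by approximation with simple integrands. By Fubini's theorem, for almost every frozen path the shifted quadruple $(X,u,Y,Z)_{t+\cdot}$ has all the defining properties of a concave extremal. By Lemma \ref{l:ver}, a.s.,
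\[
(X_t,Y_t)\in S,\qquad v(X_t)=\E\Big[\int_t^\infty e^{-\beta(s-t)}f(X_s,u_s)\,ds\ \Big|\ \mathcal F_t\Big].
\]
Continuity of the paths gives the first assertion. Lemma \ref{l:irr} then shows that $D$ is dense, so $v$ inherits the growth bound of $V$. We also see that $e^{-\beta t}v(X_t)+\int_0^te^{-\beta s}f(X_s,u_s)ds$ is a continuous martingale.

It suffices to prove the inequality in \eqref{eq:hjb} for $(x,y)\in S$. Put $\alpha(\xi)=v(x)+\ip{y}{\xi-x}\ge v(\xi)$. If the inequality fails, then $H^*(\cdot,y,0)-\beta\alpha<0$ on a closed ball in $G$ centred at $x$. Take a concave extremal starting at $(x,y)$, and let $\theta$ be the minimum of $1$ and its exit time from the ball. Optional stopping and It\^o's formula give
\begin{align*}
v(x)&\le\E\Big[e^{-\beta\theta}\alpha(X_\theta)+\int_0^\theta e^{-\beta s}f(X_s,u_s)\,ds\Big]\\
&\le v(x)+\E\int_0^\theta e^{-\beta s}\big(H^*(X_s,y,0)-\beta\alpha(X_s)\big)ds<v(x),
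\end{align*}
a contradiction.
\end{proof}

\noindent If $\sigma$ is nonlinear, a large value of $z$ might restore the concavity of $H^*$. The next lemma provides points at which $z$ is under control. We write
\[
\overline\sigma(x)=\sup\{\|\sigma(\xi,u)\|:\ |\xi-x|\le1,\ u\in U\}\le C(1+|x|).
\]

\begin{lemma}[Estimate of the second multiplier]\label{l:z}
Let $G=\R^n$ and $S\neq\emptyset$. Suppose that $x,y\in\R^n$ and $\Lambda>0$ satisfy
\[
v(\xi)\ge v(x)+\ip{y}{\xi-x}-\Lambda|\xi-x|^2
\]
for all $\xi$ near $x$. Then $(y,z)\in\mathcal C$ for some $z$ with $\|z\|\le4\Lambda\overline\sigma(x)+1$.
\end{lemma}

\begin{proof}[\bf Proof:]
Let the assumed inequality hold for $|\xi-x|\le2\delta$, where $0<\delta\le1$. The convex function $w(\xi)=v(x)+\ip{y}{\xi-x}-v(\xi)$ vanishes at $x$ and is at most $\Lambda|\xi-x|^2$ nearby. So its only subgradient at $x$ is $0$, and $w\ge0$. If $g\neq0$ is a subgradient of $w$ at $\xi$ and $r=|\xi-x|\le\delta$, then $r|g|\le w(\xi+rg/|g|)\le4\Lambda r^2$. By Lemma \ref{l:env}, every concave extremal therefore satisfies
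\begin{equation}\label{eq:lip}
|Y_t-y|\le4\Lambda|X_t-x|\qquad\text{whenever }|X_t-x|\le\delta .
\end{equation}

For $0<\varepsilon<\delta$ choose a concave extremal with $|X_0-x|\le\varepsilon$. Put $\theta=\varepsilon\wedge\inf\{t:|X_t-x|=\delta\}$. Below, $\|\cdot\|_2$ is the norm of $L^2(\Omega)$ and $o(1)$ refers to $\varepsilon\to0$. The state equation gives $\|X_\theta-x\|_2\le(\overline\sigma(x)+o(1))\sqrt\varepsilon$. Consequently $\PP(\theta<\varepsilon)\to0$, so that $\E\theta=(1+o(1))\varepsilon$. By \eqref{eq:lip},
\[
\|Y_\theta-Y_0\|_2\le(4\Lambda\overline\sigma(x)+o(1))\sqrt\varepsilon .
\]
On $[0,\theta]$ the driver in \eqref{eq:adj} is bounded by $C(1+\|Z_t\|)$, with $C$ independent of $\varepsilon$. For the finite number $I=(\E\int_0^\theta\|Z_t\|^2dt)^{1/2}$, It\^o's isometry yields
\[
I\le\|Y_\theta-Y_0\|_2+C\varepsilon+C\sqrt\varepsilon\,I .
\]
Thus $I^2<(4\Lambda\overline\sigma(x)+1)^2\,\E\theta$ for small $\varepsilon$. It follows that $\|Z_t\|\le4\Lambda\overline\sigma(x)+1$ on a subset of $\{t<\theta\}$ of positive measure. Almost everywhere on this subset, $(Y_t,Z_t)\in\mathcal C$ and $|Y_t-y|\le4\Lambda\delta$. Let $\delta\to0$ and use that $\mathcal C$ is closed.
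\end{proof}

\begin{proposition}[Boundedness of the adjoint process]\label{p:bdd}
If $G=\R^n$ and $S\ne\emptyset$, then $K$ is compact and $|v(x)|\le C(1+|x|)$.
\end{proposition}

\begin{proof}[\bf Proof:]
Fix $m>\max\{q,2\}$. For $0<\varepsilon\le1$ let $x_\varepsilon$ minimize $v(x)+\varepsilon|x|^m$ over $\R^n$. The only supergradient of $v$ at $x_\varepsilon$ is
\[
y_\varepsilon=-\varepsilon m|x_\varepsilon|^{m-2}x_\varepsilon .
\]
We claim that these vectors are bounded. Otherwise $|y_\varepsilon|\to\infty$, and hence $|x_\varepsilon|\to\infty$, along some sequence. By minimality and Taylor's formula, Lemma \ref{l:z} applies at $(x_\varepsilon,y_\varepsilon)$ with
\[
\Lambda=\varepsilon m^2|x_\varepsilon|^{m-2}=m|y_\varepsilon|/|x_\varepsilon| .
\]
It gives $(y_\varepsilon,z_\varepsilon)\in\mathcal C$ with $\|z_\varepsilon\|\le C|y_\varepsilon|$. Along a subsequence $(y_\varepsilon,z_\varepsilon)/|y_\varepsilon|\to(\ell,\zeta)$, where $|\ell|=1$. The function
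\[
\xi\mapsto\max_{u\in U}\big(\ip{b(\xi,u)}{\ell}+\operatorname{Tr}(\sigma(\xi,u)^{\top}\zeta)\big)=\lim|y_\varepsilon|^{-1}H^*(\xi,y_\varepsilon,z_\varepsilon)
\]
is finite and concave, so it has an affine majorant. But by (A1) and (A2), its value at $\xi=-R\ell$ is at least $c_0R^p-CR$ for $R\ge1$. This contradiction proves the claim.

Given $|\xi|\ge1$, take $\varepsilon=|\xi|^{1-m}$. The bound on $y_\varepsilon$ gives $|x_\varepsilon|\le C|\xi|$. Minimality and concavity now imply
\[
v(\xi)\ge v(x_\varepsilon)-\varepsilon|\xi|^m\ge v(0)+\ip{y_\varepsilon}{x_\varepsilon}-|\xi|\ge v(0)-C|\xi| .
\]
All supergradients of a concave function with this lower bound have norm at most $C$. Both assertions follow.
\end{proof}

\section{Rigidity of the concavity condition}

\noindent In this section we add the following assumption.
\begin{description}
\item[(A4)] $G=\R^n$, and $R^{-p}b(Rx,u)\to B(x)$ as $R\to\infty$, uniformly in $u\in U$ and locally uniformly in $x$.
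\end{description}
The \emph{leading term} $B$ is continuous and positively homogeneous of degree $p$, and $\ip{x}{B(x)}\le-c_0|x|^{p+1}$. For each $\eta\in\R^n$ the field $B-\eta$ points inward on large spheres, so $B$ is surjective by Brouwer's theorem. If $B$ is a polynomial, then $p$ is an odd integer and $p\ge3$.

\begin{theorem}[Structure at infinity]\label{t:str}
Let (A1)--(A4) hold, let $\beta>0$, and suppose that a concave extremal exists. Then $K$ is compact and the following statements hold.
\begin{enumerate}
\item For every $x\in\R^n$, $\ \lim_{R\to\infty}R^{-p}f^*(Rx)=-s_K(B(x))$.
\item For every $y\in K$, the nonnegative function $g_y(x)=s_K(B(x))-\ip{B(x)}{y}$ is convex.
\item For every $x\in\R^n$ there is $y(x)\in K$ with $g_{y(x)}(x)=0$ and $\ip{x}{y(x)}=\min_{y\in K}\ip{x}{y}$.
\item $K$ is a single point if and only if the problem is trivial.
\end{enumerate}
\end{theorem}

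\begin{proof}[\bf Proof:]
Compactness was proved in Proposition \ref{p:bdd}. For fixed $x,y,z$ and $R\to\infty$,
\begin{equation}\label{eq:blow}
R^{-p}H^*(Rx,y,z)=\ip{B(x)}{y}+R^{-p}f^*(Rx)+o(1).
\end{equation}
If $(y,z)\in\mathcal C$, then $H^*(\cdot,y,z)$ has an affine majorant. Therefore $\limsup R^{-p}f^*(Rx)\le-\ip{B(x)}{y}$. By \eqref{eq:KC} this extends to all $y\in K$, whence
\begin{equation}\label{eq:up}
\limsup_{R\to\infty}R^{-p}f^*(Rx)\le-s_K(B(x)).
\end{equation}
Since $D$ is dense and $K$ is compact, there are $\eta_R\in K$ with $(Rx,\eta_R)\in\overline S$. By \eqref{eq:hjb} and the linear growth of $v$,
\begin{equation}\label{eq:low}
R^{-p}f^*(Rx)\ge-\ip{B(x)}{\eta_R}+o(1)\ge-s_K(B(x))+o(1).
\end{equation}
This proves (1). For $(y,z)\in\mathcal C$, formula \eqref{eq:blow} now exhibits $\ip{B}{y}-s_K\circ B$ as a limit of concave functions. This expression is affine in $y$, so (2) follows from \eqref{eq:KC}.

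Let $y(x)$ be a limit point of $\eta_R$. Comparing \eqref{eq:up} with \eqref{eq:low} gives $g_{y(x)}(x)=0$. For $(\xi,y)\in S$, the monotonicity of $\partial v$ gives $\ip{\eta_R-y}{Rx-\xi}\le0$. Dividing by $R$ we obtain $\ip{x}{y(x)}\le\ip{x}{y}$. This extends to $y\in K$ and proves (3).

If $K=\{y_0\}$, then a concave extremal has $Y\equiv y_0$. Hence $Z=0$ and $\nabla_xH(X_t,u_t,y_0,0)=\beta y_0$ a.e. By \eqref{eq:supp} and continuity, $X$ stays in the closed set of maximum points of the function in \eqref{eq:triv}. By Lemma \ref{l:irr} this set is $\R^n$, so the problem is trivial. Conversely, \eqref{eq:triv}, \eqref{eq:blow} and (1) give $s_K(B(x))=\ip{B(x)}{y_0}$. As $B$ is surjective, $K=\{y_0\}$.
\end{proof}

\noindent We say that a polynomial leading term \emph{splits} if there are $\ell\neq0$ and $\kappa>0$ such that
\begin{equation}\label{eq:split}
\ip{B(x)}{\ell}=-\kappa\ip{x}{\ell}^p,\qquad x\in\R^n .
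\end{equation}

\begin{theorem}[Rigidity]\label{t:rig}
Let (A1)--(A4) hold, let $\beta>0$, and suppose that the problem is not trivial. Then there is no concave extremal, from any initial state, in each of the following cases.
\begin{enumerate}
\item[(a)] $B$ is a polynomial, and $f^*(x)=P(x)+o(|x|^p)$ as $|x|\to\infty$ for a polynomial $P$ of any degree.
\item[(b)] $n\ge2$, $p>2$, and on $\R^n\setminus\{0\}$ the map $B$ is $C^1$ with $\det DB\ne0$.
\item[(c)] $B$ is a polynomial that does not split.
\end{enumerate}
\end{theorem}

\begin{proof}[\bf Proof:]
Suppose that a concave extremal exists. By Theorem \ref{t:str}(4) it suffices to show that $K$ is a point.

\emph{Case (a).} By Theorem \ref{t:str}(1), $\deg P\le p$, and $-s_K\circ B$ is the homogeneous part of $P$ of degree $p$. Since $p$ is odd, both this part and $B$ are odd. Therefore $s_K(B(x))+s_K(-B(x))=0$ for all $x$. As $B$ is surjective, $K$ has zero width in every direction.

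\emph{An estimate for (b) and (c).} The functions $g_y$ are $p$-homogeneous, and $g_y(w)\le C|w|^p$ uniformly in $y\in K$. The convex function $g=g_{y(x)}$ vanishes on the ray through $x$. For $0<\lambda<1$ we thus have
\[
g(x+(1-\lambda)w)\le\lambda g(x/\lambda)+(1-\lambda)g(w)=(1-\lambda)g(w).
\]
Letting $\lambda\to0$ gives $0\le g_{y(x)}(\xi)\le C|\xi-x|^p$ for all $\xi$. Subtracting two such inequalities, we get
\begin{equation}\label{eq:key}
\big|\ip{B(\xi)}{y(x)-y(x')}\big|\le C\big(|\xi-x|^p+|\xi-x'|^p\big),\qquad \xi,x,x'\in\R^n .
\end{equation}
Let $x_0\neq0$ and $\det DB(x_0)\ne0$. Take $x,x'$ in a small ball around $x_0$ and put $r=|x-x'|$. By the inverse function theorem, the image under $B$ of $\{|\xi-x|\le r\}$ contains a ball of radius $c_1r$, with $c_1>0$ independent of $x,x'$. So \eqref{eq:key} gives $c_1r|y(x)-y(x')|\le Cr^p$, that is,
\[
|y(x)-y(x')|\le C|x-x'|^{p-1}.
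\]
Since $p-1>1$, the map $y(\cdot)$ is locally constant on $O=\{x\neq0:\det DB(x)\ne0\}$.

\emph{Case (b).} The set $O=\R^n\setminus\{0\}$ is connected, so $y(\cdot)\equiv y_0$ on it. Then $\min_{y\in K}\ip{x}{y}=\ip{x}{y_0}$ for all $x$, which means that $K=\{y_0\}$.

\emph{Case (c).} As $B$ is surjective, Sard's theorem shows that the polynomial $\det DB$ is not zero. Hence $O$ is dense. Being semialgebraic, it has finitely many connected components \cite[Section 2.4]{BCR}. So $y(\cdot)$ takes finitely many values on $O$. By Theorem \ref{t:str}(3) and density, $K$ has the same support function as the convex hull of these values. Thus $K$ is a polytope.

Suppose that $K$ is not a point. Let $[y_1,y_2]$ be one of its edges (possibly $K$ itself), and put $\ell=y_2-y_1$. Let $N$ be the set of $x\in\ell^\perp$ such that $\ip{x}{y-y_1}>0$ for all vertices $y\neq y_1,y_2$. It is nonempty and relatively open in $\ell^\perp$. For $x\in N$ and small $\varepsilon>0$, Theorem \ref{t:str}(3) forces $y(x+\varepsilon\ell)=y_1$ and $y(x-\varepsilon\ell)=y_2$. Letting $\varepsilon\to0$ in \eqref{eq:key}, we find
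\[
|\ip{B(x+s\ell)}{\ell}|\le C|s|^p,\qquad x\in N,\ s\in\R .
\]
For $x\in\ell^\perp$ write $\ip{B(x+s\ell)}{\ell}=\sum_{j=0}^pa_j(x)s^j$, where $a_j$ is a homogeneous polynomial of degree $p-j$. The $a_j$ with $j<p$ vanish on $N$, hence identically. The constant $a_p=\ip{B(\ell)}{\ell}$ is negative. So $B$ splits, contrary to the assumption.
\end{proof}

\begin{remark}[Ginzburg--Landau equation]
Consider $dX_t=(X_t-|X_t|^2X_t+u_t)dt+dW_t$, which satisfies the hypotheses of \cite{MV} on the state equation. If $n\ge2$, no nontrivial problem with a payoff satisfying (A1) has a concave extremal. If $n=1$, the same is true for the payoffs $P(x)+f_1(u)$ with $P$ a polynomial.
\end{remark}

\begin{remark}[Role of the noise]
Condition (A3) cannot be omitted. The problem with $n=1$, $b=-x^3+u$, $\sigma=0$, $f=-x^2-u^2$ and $U=[-1,1]$ is not trivial, and $X=u=Y=Z=0$ is a concave extremal.
\end{remark}

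\section{Examples}

\noindent The examples in this section share one construction. Let $U$ be the closed unit ball of $\R^n$, let $d=n$, and put
\[
b(x,u)=b_0(x)+u,\qquad\sigma=\sqrt2\,I,\qquad f(x,u)=f_0(x)-\tfrac12|u|^2,
\]
where $b_0$ is smooth and (A2), (A4) hold. The function $\varphi(y)=\max_{u\in U}(\ip{u}{y}-\frac12|u|^2)$ is convex and $C^1$. It equals $\frac12|y|^2$ on $U$, and the maximum is attained at $\nabla\varphi(y)$, the projection of $y$ onto $U$. Given a smooth function $w$ with bounded Hessian, set
\begin{equation}\label{eq:f0}
f_0=-\beta w+\ip{b_0}{\nabla w}+\Delta w-\varphi(-\nabla w).
\end{equation}
Then (A1)--(A4) hold. Solve \eqref{eq:state} with the Lipschitz feedback $u_t=\nabla\varphi(-\nabla w(X_t))$, and put
\[
Y_t=-\nabla w(X_t),\qquad Z_t=-\sqrt2\,D^2w(X_t).
\]
Differentiating \eqref{eq:f0} shows that the driver in \eqref{eq:adj} equals $D^2w\,(b_0+u_t)+\nabla\Delta w$ at $X_t$. This is the drift of $\nabla w(X_t)$. So $(X,u,Y,Z)$ is an extremal, for every initial state. If $|\nabla w|\le1$, then $H(\cdot,\cdot,y,z)$ is jointly concave exactly when
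\begin{equation}\label{eq:Gamma}
\Gamma_y=\beta w-\ip{b_0}{\nabla w+y}-\Delta w+\tfrac12|\nabla w|^2
\end{equation}
is convex. Suppose that this holds for all $y$ in the range of $-\nabla w$ and that $\nabla w$ is not constant. Then the problem is not trivial, by Theorem \ref{t:str}(4).

\subsection{Example 1 - Isotropic damping of degree at most two}
The restriction $p>2$ in Theorem \ref{t:rig}(b) is sharp.

\begin{proposition}\label{p:iso}
Let $n\ge1$, $1<p\le2$ and $b_0(x)=-(1+|x|^2)^{(p-1)/2}x$, so that $B(x)=-|x|^{p-1}x$. For every sufficiently large $\beta$ there is a nontrivial problem of the above form in which every initial state admits an extremal with a jointly concave Hamiltonian.
\end{proposition}

\begin{proof}[\bf Proof:]
Put $\rho=(1+|x|^2)^{1/2}$ and $w=\rho-\frac12\log\rho$. Then $\nabla w=(1-\frac1{2\rho})x/\rho$ has norm less than $1$, and $D^2w$ is bounded. Since $|\nabla\rho|^2=1-\rho^{-2}$ and $\Delta\rho=(n-1)\rho^{-1}+\rho^{-3}$, both $\Delta w$ and $|\nabla w|^2$ are polynomials in $1/\rho$. Thus \eqref{eq:Gamma} becomes
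\[
\Gamma_y=\big[\rho^p+\rho^{p-1}\ip{x}{y}\big]+\psi(\rho),\qquad
\psi(\rho)=\beta\big(\rho-\tfrac12\log\rho\big)-\tfrac12\rho^{p-1}+\chi(\rho).
\]
Here $\chi$ is a linear combination of nonpositive powers of $\rho$ and does not depend on $\beta$. The function $-\rho^{p-1}$ is convex. Hence on $[1,\infty)$ we have $\psi'\ge\beta/2-C$ and $\psi''\ge(\beta/2-C)\rho^{-2}$. For large $\beta$, $\psi$ is increasing and convex, so $\psi(\rho(x))$ is convex.

The bracket is the restriction to the hyperplane $\xi=(x,1)$ of the function $|\xi|^p+|\xi|^{p-1}\ip{\xi}{\eta}$ on $\R^{n+1}$, where $\eta=(y,0)$ and $|\eta|\le1$. By homogeneity it is enough to examine the Hessian of this function at a unit vector $\xi$, on the plane spanned by $\xi$ and a unit vector $\tau\perp\xi$. With $s=\ip{\xi}{\eta}$ and $t=\ip{\tau}{\eta}$, it equals
\[
\begin{pmatrix}p(p-1)(1+s)&(p-1)t\\(p-1)t&p+(p-1)s\end{pmatrix}.
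\]
The diagonal entries are nonnegative. Since $t^2\le1-s^2$, the determinant is at least
\[
(p-1)(1+s)\big[p(p+(p-1)s)-(p-1)(1-s)\big]\ge(p-1)(1+s)(2-p)\ge0.\qedhere
\]
\end{proof}

\noindent Here $-b_0$ is the gradient of a convex function, $\sigma$ is constant and $\nabla f_0$ has polynomial growth. The sufficient principle of \cite{MV} therefore applies to this example as it stands.

\subsection{Example 2 - Polynomial leading terms that split}
The next result is the converse of Theorem \ref{t:rig}(c). The case $B(x)=-x^3$ also shows that $n\ge2$ is needed in part (b), and that the assumption on $f^*$ is needed in part (a).

\begin{proposition}\label{p:split}
Let $B$ be a homogeneous polynomial map of degree $p>1$ that splits and satisfies $\ip{x}{B(x)}<0$ for $x\ne0$. Then the conclusion of Proposition \ref{p:iso} holds with $b_0=B$.
\end{proposition}

\begin{proof}[\bf Proof:]
We may take $|\ell|=1$ in \eqref{eq:split}. Put $s=\ip{x}{\ell}$ and $w(x)=\phi(s)$, where $\phi$ is even and
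\[
\phi''(s)=\alpha(1+s^2)^{-(2p+1)/4},\qquad\int_0^\infty\phi''(s)\,ds=1 .
\]
Then $|\phi'|<1$, and only the values $y=\lambda\ell$ with $|\lambda|\le1$ occur. For these,
\[
\Gamma_y=\kappa(|s|^p+\lambda s^p)+\beta\phi-\kappa\chi-\phi''+\tfrac12(\phi')^2,\qquad\chi(s)=|s|^p-s^p\phi'(s).
\]
The first term is convex. The second derivatives of $\phi''$ and of $(\phi')^2$ are bounded in modulus by $C\phi''$. The function $\chi$ is even, and it is $C^2$ because $p\ge3$. For $s>1$,
\[
\chi(s)=s^p\int_s^\infty\phi''(r)\,dr=s^{1/2}F(s^{-2}),
\]
where $F$ is analytic near $0$ and $F(0)>0$. So $\chi''(s)<0$ for large $|s|$, and therefore $\chi''\le C\phi''$ on $\R$. The last four terms of $\Gamma_y$ thus have second derivative at least $(\beta-C)\phi''$, which is positive for large $\beta$.
\end{proof}

\subsection{Example 3 - The support inequality}
The proof of Lemma \ref{l:ver} uses concavity only through \eqref{eq:supp}. This is a stochastic form of the condition of Leitmann and Stalford \cite{LS}, and it is not subject to Theorem \ref{t:rig}. Indeed, let $b_0$ be one-sided Lipschitz with constant $\mu$, let $\beta\ge2\mu$, and take $w=\frac12|x|^2$ in \eqref{eq:f0}. Then $Y=-X$. Up to a term independent of $x$, the function $H^*(x,Y_t,Z_t)$ equals
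\[
\ip{b_0(x)}{x-X_t}-\tfrac\beta2|x|^2-\varphi(-x)\le\ip{b_0(X_t)}{x-X_t}+\mu|x-X_t|^2-\tfrac\beta2|x|^2-\varphi(-x).
\]
The right-hand side is concave, and equality holds at $x=X_t$. Hence \eqref{eq:supp} is satisfied and the extremal is optimal. This covers $b_0=x-|x|^2x$ with $\beta\ge2$ in every dimension. The obstruction in Theorem \ref{t:rig} therefore comes from concavity, and not from the duality method.

\section{Controlled population models}

\subsection{The logistic equation}
On $G=(0,\infty)$ consider
\begin{equation}\label{eq:log}
dX_t=(aX_t-\kappa X_t^p+\gamma u_t)\,dt+\sigma X_t\,dW_t,\qquad f(x,u)=-cx^2-hu^2,
\end{equation}
where $a,\kappa,\sigma,c,h>0$, $\gamma\ge0$, $p>1$ and $U=[u_1,u_2]\subset[0,\infty)$. For $p=2$ this is the example of \cite[Section 6.1]{MV}, with the sign of $\gamma$ restricted so that the state remains positive. Positivity follows from the variation of constants formula, with $a-\kappa X_t^{p-1}$ regarded as a given coefficient. Thus (A1)--(A3) hold.

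\begin{theorem}[Exact discount threshold]\label{t:log}
If $p=2$ and $\beta\ge a$, then every initial state in \eqref{eq:log} admits an extremal with a jointly concave Hamiltonian. If $p\ne2$, or if $p=2$ and $\beta<a$, no initial state admits a concave extremal.
\end{theorem}

\begin{proof}[\bf Proof:]
The function $H^*(x,y,z)$ is $-\kappa yx^p-cx^2$ plus an affine function of $x$. For $p\ne2$ it is concave on $(0,\infty)$ exactly when $y\ge0$. For $p=2$ it is concave exactly when $y\ge-c/\kappa$, and then $H$ is jointly concave. By continuity, the value $Y_0$ of a concave extremal satisfies the corresponding inequality.

Take a concave extremal starting at $x_0$. Let $\widetilde X$ start at $x\in(0,x_0)$ and use the same control. The difference $X-\widetilde X$ solves a linear homogeneous equation, so $0<\widetilde X_t<X_t$ for all $t$. By Lemma \ref{l:ver},
\begin{equation}\label{eq:Y0}
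0<J(x,u)-J(x_0,u)\le-Y_0(x_0-x).
\end{equation}
Hence $Y_0<0$, which excludes $p\ne2$. For $p=2$, It\^o's formula for $e^{-\beta t}(X_t-\widetilde X_t)$ and \eqref{eq:mom} give
\[
J(x,u)-J(x_0,u)=\frac c\kappa\Big(x_0-x+(a-\beta)\,\E\int_0^\infty e^{-\beta t}(X_t-\widetilde X_t)\,dt\Big).
\]
If $\beta<a$, then \eqref{eq:Y0} yields $Y_0<-c/\kappa$, which is impossible.

Now let $p=2$ and $\beta\ge a$. Take $u\equiv u_1$ and let $\Psi>0$ solve
\[
d\Psi_t=\Psi_t\big((a-\beta-2\kappa X_t)\,dt+\sigma\,dW_t\big),\qquad\Psi_0=1 .
\]
The process $\Psi_t+2\kappa\int_0^tX_s\Psi_s\,ds$ is a nonnegative local supermartingale, hence a supermartingale. It follows that
\[
Y_t=-\Psi_t^{-1}\,\E\Big[\int_t^\infty2cX_s\Psi_s\,ds\ \Big|\ \mathcal F_t\Big]\in[-c/\kappa,0].
\]
Apply the representation theorem to the martingale $\Psi_tY_t-\int_0^t2cX_s\Psi_s\,ds$. It\^o's formula then provides $Z$ such that
\[
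-dY_t=\big((a-\beta-2\kappa X_t)Y_t+\sigma Z_t-2cX_t\big)dt-Z_t\,dW_t,
\]
which is \eqref{eq:adj}. As $Y$ is bounded, It\^o's formula for $e^{-\beta t}Y_t^2$ gives
\[
\E\int_0^\tau e^{-\beta t}Z_t^2\,dt\le C+C\,\E\int_0^\tau e^{-\beta t}(1+X_t+|Z_t|)\,dt
\]
along a localizing sequence of times $\tau$. Hence $Z\in\LL$. Finally, $\gamma uY_t-hu^2$ is decreasing in $u\ge0$, so \eqref{eq:max} holds.
\end{proof}

\begin{remark}
In \cite{MV} the Hamiltonian of this example is stated to be concave without a restriction on $y$, whereas this requires $y\ge-c/\kappa$. Theorem \ref{t:log} supplies the missing bound on $Y$ in the whole range \eqref{eq:MV}.
\end{remark}

\subsection{Competing species}
On $G=(0,\infty)^n$, $n\ge2$, consider
\begin{equation}\label{eq:LV}
\begin{gathered}
dX^i_t=\Big(X_t^i\big(a_i(u_t)-(AX_t)_i\big)+\gamma_i(u_t)\Big)dt+\sigma_iX^i_t\,dW^i_t,\qquad i=1,\dots,n,\\
f(x,u)=-\sum_ic_ix_i^2-h|u|^2 .
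\end{gathered}
\end{equation}
Here $a_i$ and $\gamma_i\ge0$ are continuous functions on $U$, the constants $\sigma_i,c_i,h,A_{ii}$ are positive, and $A_{ij}\ge0$. As before, (A1)--(A3) hold, with $p=2$. Two species $i\neq j$ are \emph{non-interacting} if $A_{ij}=A_{ji}=0$. They \emph{compete neutrally} if $A_{ji}=A_{ii}$ and $A_{ij}=A_{jj}$.

\begin{theorem}[Competition destroys concavity]\label{t:LV}
Suppose that \eqref{eq:LV} has a concave extremal for some $\beta>0$ and some initial state. Then any two species are either non-interacting or compete neutrally.
\end{theorem}

\begin{proof}[\bf Proof:]
Put $B_i(x)=-x_i(Ax)_i$ and $Q_y(x)=\sum_ic_ix_i^2-\ip{B(x)}{y}$. On $G$ we have $R^{-2}H^*(Rx,y,z)\to-Q_y(x)$. So the quadratic form $Q_y$ is positive semidefinite for $y\in\mathcal C_0$, and by \eqref{eq:KC} for $y\in K$. In particular
\begin{equation}\label{eq:lb}
y_i\ge-c_i/A_{ii},\qquad y\in K .
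\end{equation}

It suffices to treat the species $1$ and $2$. Identify $\R^2$ with the plane of the first two coordinates. This plane is invariant under $B$, and the restriction $\widetilde Q_y$ of $Q_y$ to it depends only on $(y_1,y_2)$. Fix $e\in(0,\infty)^2$. Since $D$ is dense, there are $(x^m,y^m)\in S$ with
\[
x^m=me+\sqrt m\,(1,\dots,1)+O(1),\qquad m\to\infty .
\]
For any $(\xi,\eta)\in S$, the monotonicity of $\partial v$ gives
\[
\sum_iy^m_i\,\frac{x^m_i-\xi_i}{m}\le\frac{\ip{\eta}{x^m-\xi}}{m}\longrightarrow\ip{\eta}{e}.
\]
The weights $(x^m_i-\xi_i)/m$ are eventually positive. They are asymptotic to $x_i^m/m$, which tends to $e_i$ for $i\le2$ and to $0$ for $i\ge3$. In view of \eqref{eq:lb}, the pairs $(y^m_1,y^m_2)$ are bounded. Pass to a subsequence along which they converge to some $y(e)\in\R^2$. Using \eqref{eq:lb} again, we get
\[
\ip{y(e)}{e}+\limsup_{m\to\infty}\frac1m\sum_{i\ge3}|y_i^m|x_i^m\le\ip{\eta}{e}\qquad\text{for all }(\xi,\eta)\in S.
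\]
Let $(\xi,\eta)$ run through the same subsequence, and then through the one belonging to another point $e'\in(0,\infty)^2$. This yields
\begin{equation}\label{eq:min}
\sum_{i\ge3}|y_i^m|x_i^m=o(m),\qquad\ip{y(e)}{e}\le\ip{y(e')}{e}.
\end{equation}

In particular $\sum_i|y_i^m|x_i^m=O(m)$. Therefore
\[
v(x^m)\ge v(\xi)+\ip{y^m}{x^m-\xi}\ge-Cm,\qquad H^*(x^m,y^m,0)\le-Q_{y^m}(x^m)+Cm .
\]
By \eqref{eq:hjb}, $Q_{y^m}(x^m)\le Cm$. Dividing by $m^2$ and using \eqref{eq:min}, we obtain $\widetilde Q_{y(e)}(e)\le0$. The form $\widetilde Q_{y(e)}$ is positive semidefinite, so it vanishes at $e$ together with its gradient. For the restriction of $B$ to the plane this reads
\[
DB(e)^{\top}y(e)=2(c_1e_1,c_2e_2)^\top,
\]
where
\[
\det DB(e)=2A_{11}A_{21}e_1^2+4A_{11}A_{22}e_1e_2+2A_{12}A_{22}e_2^2>0 .
\]
Thus $y(e)$ is a smooth function of $e$.

Put $e_s=(1,s)$ and $\eta(s)=y(e_s)$ for $s>0$. Both $r\mapsto\ip{\eta(r)}{e_s}$ and $r\mapsto\widetilde Q_{\eta(r)}(e_s)$ have a minimum at $r=s$. Hence $\eta'(s)$ is orthogonal to $e_s$ and to $B(e_s)$.

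If $\eta'\ne0$ on some interval, these two vectors are parallel there. This means that $A_{11}+A_{12}s=A_{21}+A_{22}s$ on the interval, so the species compete neutrally. Otherwise $\eta$ is constant, and $\widetilde Q_\eta$ vanishes identically. Its coefficients then give $\eta_i=-c_i/A_{ii}<0$ for $i=1,2$ and $\eta_1A_{12}+\eta_2A_{21}=0$. Hence $A_{12}=A_{21}=0$.
\end{proof}

\begin{remark}
The non-interacting case does occur, as products of the models in Theorem \ref{t:log} show. We do not decide whether a neutrally competing pair can have a concave extremal.
\end{remark}

\end{document}
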